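# Sketching Group-Labeled Graphs via Linear Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn, Guha and McGregor test bipartiteness from linear measurements by sketching a double cover of the graph. Bipartiteness is the simplest case of *balance*: the edges of a simple $n$-node graph carry labels from a finite group $\Gamma$, and the labels around every cycle must multiply to the identity. The covering argument extends to balance, but it multiplies the size of the sketch by $|\Gamma|$. We ask what a group really costs. The answer is governed by $m(\Gamma)$, the logarithm of the order of the smallest abelian group on which $\Gamma$ acts faithfully by automorphisms. We prove the following.

1. A linear sketch with $O(m(\Gamma)+\log^3(n|\Gamma|))$ bits per node tests balance.
2. Conversely, let $n\ge|\Gamma|^C$ for an absolute constant $C$. If a linear sketch with $b\ge1$ bits per node tests balance, then $m(\Gamma)=O(b^2\log^8|\Gamma|)$. The sketch may take values in any finite abelian group.
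3. For an explicit family of groups, and $n$ a sufficiently large polynomial in $|\Gamma|$, the best linear sketch has $\tilde\Theta(|\Gamma|^{1/12})$ bits per node. Each of these groups is the quotient, by a subgroup of order two, of a group that needs only polylogarithmically many bits per node.

Thus a family of groups has linear sketches of size $n\cdot\mathrm{polylog}(n|\Gamma|)$ for all $n$ if and only if $m(\Gamma)\le\mathrm{polylog}\,|\Gamma|$.

## 1 Introduction

Ahn, Guha and McGregor [1] showed that a spanning forest can be recovered from a linear sketch of $O(n\log^3n)$ bits. One of their applications rests on a local transformation. Make two copies of every node, let each edge swap the copies, and count connected components. The count doubles exactly when the graph is bipartite.

This transformation comes from the group of order two, and every finite group $\Gamma$ has an analogue. Suppose that each edge $uv$ carries a label $\gamma\in\Gamma$, which asserts that unknown values at its endpoints satisfy $p_u\gamma=p_v$. The graph is *balanced* if these assertions can hold simultaneously. Make a copy $(v,a)$ of each node for each $a\in\Gamma$, and join $(u,a)$ to $(v,a\gamma)$. The number of components is multiplied by $|\Gamma|$ exactly when the graph is balanced. Hence $\tilde O(n|\Gamma|)$ bits suffice.

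This dependence on $\Gamma$ looks wasteful. If edges are only inserted, we can keep a labeled spanning forest and check each new edge against it, using $O(n\log(n|\Gamma|))$ bits. Two adaptive rounds of measurements are nearly as cheap: find a forest, and then count the edges that contradict it. Can a single non-adaptive sketch do as well?

The difficulty is that a sketch adds and a group multiplies. A linear representation of $\Gamma$ reconciles the two operations, and a small representation gives a small sketch. Our main result is the converse. A small linear sketch for balance, however it was designed, forces $\Gamma$ to have a small faithful representation.

**Group-Labeled Graphs.** These objects are also called gain graphs or voltage graphs, and their covers and balance are classical [6, 18]. Balance is the satisfiability problem for unique games whose constraints are translations of a group. Guruswami and Tao [7] studied the approximation of unique games in streams, and Bandekar, Sharma and Velusamy [2] studied the satisfiability of Boolean constraints under deletions. We know of no earlier work on how the size of a graph sketch depends on the group. For general groups, the best earlier bound we know is the covering bound above.

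**Lower Bounds for Graph Sketches.** The spanning forest sketch is optimal [13], and $\Omega(\log^3n)$ bits per node are needed even to decide connectivity in the distributed model [17]. Chen, Khanna and Li [4] proved a polynomial per-node lower bound for weighted spectral sparsification, assuming that each measurement involves the edges at a single node. Our lower bound allows arbitrary linear measurements, and its inputs have neither weights nor parallel edges.

**Groups from Linear Dependencies.** The closest idea comes from matroid theory. A representation of a Dowling geometry by vectors or subspaces yields a representation of the underlying group [3, 5]. A sketch gives us much less. It has no prescribed dependencies and no designated subspace for each node, and the relations we find in it hold only up to statistical distance. We also use dissociated sets [16], conditionally independent trials in entropy arguments [15], and averaging over a group to correct an approximate action, as in Kazhdan [9]. Fingerprinting group elements by matrices goes back to Lipton and Zalcstein [12].

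### 1.1 Our Results and Roadmap

Section 2 defines the model and develops tools for showing that a change to a graph is invisible in its sketch. The results fall into three parts.

1. *Sketches from modules.* Section 3 gives a sketch with $O(m(\Gamma)+\log^3(n|\Gamma|))$ bits per node. This is polylogarithmic in $n|\Gamma|$ for abelian groups, symmetric groups and general linear groups.

2. *Modules from sketches.* Sections 4 and 5 show that, for $n\ge|\Gamma|^C$, a linear sketch with $b\ge1$ bits per node implies $m(\Gamma)=O(b^2\log^8|\Gamma|)$. This characterizes the families of groups that have polylogarithmic linear sketches.

3. *An expensive group.* Section 6 treats $(SL_2(q)\times SL_2(r))/\langle(-I,-I)\rangle$ for large primes $q<r<2q$ with $r\equiv3\pmod4$. When $n$ is a sufficiently large polynomial in $q$, the optimal linear sketch has size $\tilde\Theta(n\sqrt q)$. The example also shows that the square in the converse cannot be improved.

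## 2 Hiding in Sketch Space

Throughout, $Q=|\Gamma|\ge2$, logarithms are binary, and implied constants are absolute.

**Definition 1.** *A* labeled edge *is a triple $(u,v,\gamma)$ with $u\ne v$ and $\gamma\in\Gamma$, identified with $(v,u,\gamma^{-1})$. A* labeled graph *has at most one labeled edge on each pair of nodes. The edge $(u,v,\gamma)$ is* consistent *with a potential $p:V\to\Gamma$ if $\gamma=p_u^{-1}p_v$. A graph is* balanced *if some potential is consistent with all its edges.*

**Definition 2.** *A* linear sketch of size $s$ *is a random homomorphism $\Phi$ from the free abelian group on the labeled edges to an abelian group of order at most $2^s$. It* tests balance *if, for every labeled graph $G$, a decoder given $\Phi$ and $\Phi(G)=\sum_{e\in G}\Phi(e)$ answers correctly with probability at least $2/3$.*

This covers integer measurements with bounded coefficients, measurements over finite fields, and mixtures of these. We do not charge for randomness or for decoding.

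**Definition 3.** *A* module *is an abelian group on which $\Gamma$ acts by automorphisms. We write $m(\Gamma)$ for the minimum of $\log|M|$ over finite faithful modules $M$.*

The module $\mathbb F_2^\Gamma$ shows that $m(\Gamma)\le Q$.

**The Plan.** A random balanced graph acts as noise in the sketch, and one more consistent edge is almost invisible in this noise. We want to show that a certain inconsistent edge $uw$ is also invisible. We first split its sketch into a part belonging to $u$ and a part belonging to $w$. The first part is a function of the potential of $u$. We show that the translates of this function satisfy many approximate relations, and we round these relations to a small module. If the error on the edge acts trivially on all small modules, then the edge cannot be seen.

**Signed Sums.** A *seminorm* on an abelian group is a nonnegative, symmetric, subadditive function that vanishes at $0$. A *signed sum* is a combination with coefficients in $\{-1,0,1\}$. It is *nontrivial* if some coefficient is nonzero. The *length* of an integer combination is the sum of the absolute values of its coefficients.

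A list is *$\eta$-dissociated* if every nontrivial signed sum has seminorm greater than $\eta$. It is *dissociated* if no nontrivial signed sum is zero. Every member of a list is within $\eta$ of a signed sum of any maximal $\eta$-dissociated sublist. We use this fact, and its exact version, repeatedly.

**Lemma 2.1.** *For $k,L\ge1$, a dissociated list in $\{-L,\dots,L\}^k$ has $O(k\log(2kL))$ members.*

*Proof.* A dissociated list of $t$ vectors has $2^t$ distinct subset sums, so $2^t\le(2tL+1)^k$. □

**Noise.** For a random element $X$ of a finite abelian group, let $\|y\|_X$ be the total variation distance between $X$ and $X+y$. This is a seminorm. Adding an independent summand to $X$ can only decrease it.

**Lemma 2.2.** *Let $X=\sum_i\xi_iv_i$, where the $v_i$ are fixed and the $\xi_i$ are independent fair bits. If $X$ takes at most $2^h$ values, then $\sum_i\|v_i\|_{X-\xi_iv_i}^2\le2h$.*

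*Proof.* Independence gives $\sum_iI(\xi_i;X)\le H(X)\le h$. Pinsker's inequality gives $I(\xi_i;X)\ge\frac12\|v_i\|^2_{X-\xi_iv_i}$. □

The next lemma turns a bound on information into a fixed relation that is almost invisible. It is what allows us to work with simple graphs.

**Lemma 2.3.** *Let $Y=\sum_{j=1}^ty_jv_j$, with $y$ uniform in $\{0,1\}^t$. Let $X=X_1+\dots+X_T$, where $y,X_1,\dots,X_T$ are independent. Put*
$$k=\frac1T\sum_i\big(H(Y+X_i)-H(X_i)\big).$$
*If $t\ge2k+2$, then some nontrivial signed sum $r$ of the $v_j$ satisfies $\|r\|_X\le\sqrt{8t\log(2T+1)/T}$.*

*Proof.* Independently for each $i$, draw two copies $(y^i,X_i)$ and $(\tilde y^i,\tilde X_i)$ of $(y,X_i)$ that share the value of $Y+X_i$ and are independent given that value. Then $r_i=X_i-\tilde X_i$ is the signed sum with coefficient vector $\tilde y^i-y^i$. By Fano's inequality,
$$\Pr[y^i=\tilde y^i]\le\frac{H(Y+X_i)-H(X_i)+1}{t}.$$
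So the expected number of nontrivial sums among the $r_i$ is at least $T/2$.

Take fresh fair bits $\xi_i$. The variables $\tilde X_i+\xi_ir_i$ are independent and are distributed as the $X_i$. Given all the pairs, $\sum_i\xi_ir_i$ takes at most $(2T+1)^t$ values. Let $\delta_i$ be the seminorm of $r_i$ with respect to $\sum_{i'\ne i}\xi_{i'}r_{i'}$, again given all the pairs. Lemma 2.2 and Cauchy–Schwarz yield
$$\sum_i\delta_i\le\sqrt{2Tt\log(2T+1)}.$$

Now fix only the $i$th pair. By convexity of total variation, the conditional expectation of $\delta_i$ is at least $\|r_i\|_{X-X_i}\ge\|r_i\|_X$. Therefore $\sum_i\mathbb E\|r_i\|_X\le\sqrt{2Tt\log(2T+1)}$. Dividing by $T/2$ proves the lemma. □

## 3 Sketches from Modules

A labeled spanning forest determines a potential $p$, and the graph is balanced exactly when every edge is consistent with $p$. We must check all the edges although $p$ was unknown when the measurements were taken. A module lets us apply $p$ afterwards. See Figure 1.

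> **Algorithm BALANCE** (for a finite faithful module $M$)
>
> 1. For each possible labeled edge $e$, choose an independent uniform $x_e\in M$.
> 2. Keep a counter $y_v\in M$ at each node. An edge $e=(u,v,\gamma)$ with $u<v$ adds $\gamma x_e$ to $y_u$ and subtracts $x_e$ from $y_v$.
> 3. Recover a labeled spanning forest from an independent sketch, and choose a potential $p$ consistent with it.
> 4. Accept if $\sum_vp_vy_v=0$.

*Figure 1: The BALANCE Algorithm*

**Lemma 3.1.** *Suppose that Step 3 succeeds. Then BALANCE accepts every balanced graph, and it rejects every unbalanced graph with probability at least $1/2$.*

*Proof.* We have
$$\sum_vp_vy_v=\sum_{e=(u,v,\gamma)\in G}(p_u\gamma-p_v)x_e .$$
Consistent edges contribute zero. For an inconsistent edge, $p_u\gamma-p_v$ is a nonzero endomorphism of $M$. Its term is therefore uniform on a nontrivial subgroup, and it is independent of the other terms. □

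For Step 3, use the spanning forest sketch of [1], with one coordinate for each labeled edge. Each node has $O(\log n)$ $\ell_0$-samplers of $O(\log^2(nQ))$ bits [8], and a sampled coordinate reveals its label. A constant number of independent copies of the counters reduces the error below $1/3$.

**Theorem 3.1.** *For every finite group $\Gamma$ and every $n$, balance can be tested by a linear sketch of size $O\big(n\cdot m(\Gamma)+n\log n\log^2(nQ)\big)$.*

For example, $m(S_k)\le k$ and $m(GL_d(q))\le d\log q$. An abelian group acts faithfully on $\mathbb Z_Q\oplus\Gamma$ by $\gamma(t,y)=(t,y+t\gamma)$, so it has $m(\Gamma)\le2\log Q$.

## 4 Rounding Approximate Modules

A sketch will give us only approximate relations, and their errors add. It is therefore not enough to know that one relation follows from others, because the derivation might need exponentially large coefficients. This section shows that an element acting trivially on all small modules has a short derivation.

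**Lemma 4.1.** *Let $N$ be a normal subgroup of $\Gamma$ that acts trivially on every module of order at most $Q^{cd}$, where $c$ is a sufficiently large absolute constant. Then $N$ acts trivially on:*

1. *every real representation of dimension at most $d$;*
2. *every finitely generated module of rank at most $d$ whose torsion subgroup has order at most $Q^d$.*

*Proof.* By Linnik's theorem [11], there is a prime $P\equiv1\pmod Q$ with $P\le Q^{O(1)}$. By Brauer's theorem [14], every complex representation of $\Gamma$ can be realized over the field of $Q$th roots of unity. It can therefore be realized over the $P$-adic integers. Since $P\nmid Q$, reduction modulo $P$ preserves its kernel. This proves the first claim.

For the second, let $T$ be the torsion subgroup of the module $M$, and let $z\in N$. The first claim gives $(z-1)M\subseteq T$. Choose an additive section $\sigma:M/T\to M$, and let $X$ be the image of $\sum_\gamma\gamma\sigma\gamma^{-1}$. This map is equivariant and equals multiplication by $Q$ modulo $T$. Hence $X$ is a submodule, $X\cap T=0$, and $|M/X|\le Q^{2d}$. It follows that $(z-1)M\subseteq X\cap T=0$. □

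**Theorem 4.1.** *Let $\|\cdot\|$ be a seminorm on $\mathbb Z[\Gamma]$ that is invariant under left multiplication by $\Gamma$. Suppose that every $\eta$-dissociated subset of $\Gamma$ has at most $d$ elements, where $d\ge1$. Let $N$ be a normal subgroup that acts trivially on every module of order at most $2^{c'd\log^2Q}$, where $c'$ is a sufficiently large absolute constant. Then $\|z-1\|\le Q^{O(1)}\eta$ for every $z\in N$.*

*Proof.* Let $\Gamma_0$ be a maximal $\eta$-dissociated subset. For each $\gamma\notin\Gamma_0$, there is an element $r_\gamma$, equal to $\gamma$ minus a signed sum of $\Gamma_0$, with $\|r_\gamma\|\le\eta$.

Let $F$ be the free abelian group on symbols $he_\gamma$, for $h\in\Gamma$ and $\gamma\notin\Gamma_0$. Define the equivariant map $\pi:F\to\mathbb Z[\Gamma]$ by $\pi(he_\gamma)=hr_\gamma$. Give both groups their standard Euclidean norms $|\cdot|$. The rank of $F$ is at most $Q^2$, so $\|\pi f\|\le Q\eta|f|$. It suffices to find $f\in F$ with $\pi f=z-1$ and $|f|\le Q^{O(1)}$.

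*Few directions are badly conditioned.* Let $F_1$ be generated by the symbols $1e_\gamma$. Subtract a signed sum of these from $he_\gamma$ to obtain an element $f_{h,\gamma}$ whose image is supported on $\Gamma_0$. The entries of this image are $O(Q)$. By Lemma 2.1, a maximal subfamily $\mathcal D$ of the $f_{h,\gamma}$ with dissociated images has size $O(d\log Q)$. Each $f_{h,\gamma}$ differs from a signed sum of $\mathcal D$ by an element of $\Sigma=\ker\pi$ of norm at most some $\lambda=Q^{O(1)}$.

Let $V_0$ be the real span of all elements of $\Sigma$ of norm at most $\lambda$. It is $\Gamma$-invariant, and
$$\mathbb RF=V_0+\mathbb RF_1+\operatorname{span}\mathcal D .$$
Split $V_0^\perp=V_1\oplus V_2$, where $V_1$ is spanned by the eigenvectors of $\pi^{\mathsf T}\pi$ with eigenvalue below $1$, and $V_2$ by the others. Both spaces are invariant.

On $\mathbb RF_1$ we have $|\pi f|\ge|f|$, as the coordinates outside $\Gamma_0$ show. The same inequality holds on the projection of $\mathbb RF_1$ to $V_0^\perp$. That projection has codimension at most $|\mathcal D|$ in $V_0^\perp$ and meets $V_1$ trivially. Thus $\dim V_1=O(d\log Q)$, and $N$ acts trivially on $V_1$ by Lemma 4.1.

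*A small exact module.* The group $\Lambda=\Sigma/(\Sigma\cap V_0)$ is free abelian of rank at most $\dim V_1$. Since $F/\Sigma$ is torsion-free, there is an additive retraction $\rho:F\to\Sigma$. The map $\sum_\gamma\gamma\rho\gamma^{-1}$ induces an equivariant map $\theta:F\to\Lambda$. On $\Sigma$, this is $Q$ times the quotient map. Put
$$M=\mathbb Z[\Gamma]/\pi(\ker\theta).$$

The group $\mathbb Z[\Gamma]/\pi(F)$ is the quotient of $\mathbb Z^{\Gamma_0}$ by the vectors $\pi f_{h,\gamma}$. Its rank is at most $d$, and its torsion has order $Q^{O(d)}$ by Hadamard's inequality. The kernel of the map from $M$ onto this group is isomorphic to $\theta(F)/\theta(\Sigma)$, a subgroup of $\Lambda/Q\Lambda$. So $M$ has rank at most $d$ and torsion of order $Q^{O(d\log Q)}$. By Lemma 4.1, $N$ acts trivially on $M$. Hence $z-1=\pi f$ for some $f\in F$ with $\theta f=0$.

*Shortening the derivation.* Write $f=f_0+f_1+f_2$ with $f_i\in V_i$, and extend $\pi$ and $\theta$ over $\mathbb R$. Let $\nu$ be the average of the elements of $N$. Then $\pi(\nu f)=\nu(z-1)=0$ and $\theta(\nu f)=0$. Together these imply $\nu f\in V_0$. Therefore $f_1=\nu f_1=0$, and
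$$|f_2|\le|\pi f_2|=|z-1|\le\sqrt2 .$$
Finally, $V_0$ has a basis of at most $Q^2$ elements of $\Sigma$, each of norm at most $\lambda$. Round the coordinates of $f_0$ in this basis and subtract the result from $f$. We obtain a preimage of $z-1$ in $F$ of norm at most $\sqrt2+Q^2\lambda$. □

## 5 Modules from Sketches

Suppose that a sketch of size $s\le bn$ tests balance, where $b\ge1$ and $n\ge Q^C$. Since $m(\Gamma)\le Q$, we may assume $b\le Q$. Let $N$ be the intersection of the kernels of all modules of order at most $2^\mu$, where
$$\mu=C'b^2\log^7Q$$
and $C'$ is a large constant. We will show that $N$ is trivial. Assume instead that $1\ne z\in N$.

Put $\epsilon=n^{-1/10}$. We call a quantity *negligible* if it is at most $Q^{O(1)}\epsilon$. The exponent may grow from one step to the next, but it is an absolute constant independent of $C$. We choose $C$ last, so that all the negligible quantities below are at most $0.1$.

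### 5.1 The Hard Distribution

Choose a uniform potential $p$ and a uniform ordered pair $(u,w)$ of distinct nodes. From now on, "consistent" refers to $p$. Let $G_0$ contain each consistent edge independently with probability $1/2$, except that the pair $uw$ is left empty. Let $G_1$ be $G_0$ together with
$$e^*=(u,w,p_u^{-1}zp_w).$$
The graph $G_0$ is balanced. The graph $G_1$ is unbalanced whenever $u$ and $w$ have a common neighbor, which fails with probability $(3/4)^{n-2}$.

To reach a contradiction, it is enough to prove the following for every fixed $\Phi$:

$(*)$ *With probability at least $0.9$ over $p,u,w$, the distributions of $\Phi(G_0)$ and $\Phi(G_1)$ are at negligible distance.*

Indeed, the decoder's acceptance probabilities on $G_0$ and $G_1$ would then differ by at most $0.2$. We fix $\Phi$ and identify labeled edges with their images when taking sums and seminorms.

For the analysis we assign further roles to distinct nodes, uniformly at random. Here $C_0$, and then $C_1$, are large absolute constants.

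- A set $A$ of *anchors*, such that $U=A\cup\{u,w\}$ has $C_0Q^3$ nodes.
- A *reserve* $R$ of $C_1Q^6$ nodes.
- A *grid* $\{1,\dots,|U|\}\times\mathbb Z_P$, where $P$ is a prime between $n/(4|U|)$ and $n/(2|U|)$.

Let $T=\lceil n^{1/4}\rceil$. For each $1\le i\le T$, the $P$ lines $\{(x,ix+y):1\le x\le|U|\}$ of slope $i$ partition the grid. Let $E_i$ be the set of pairs lying on a common line of slope $i$. These sets are disjoint, because $P\ge\max(T,|U|)$.

For a set $E$ of pairs, let $X(E)$ be the sum of a uniformly random subset of the consistent edges on $E$. We use the seminorms of four such variables.

| Seminorm | Pairs that supply the noise |
|---|---|
| $\Vert\cdot\Vert_0$ | $E_1\cup\dots\cup E_T$ |
| $\Vert\cdot\Vert_1$ | all pairs avoiding $R\cup\{u,w\}$ |
| $\Vert\cdot\Vert_2$ | all pairs avoiding $\{u,w\}$ |
| $\Vert\cdot\Vert_3$ | all pairs |

Each is at most the preceding one. The first three do not depend on $p_u$ or $p_w$.

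**Lemma 5.1.** *With probability at least $0.99$, the following consistent edges all have seminorm at most $\epsilon$:*

- *those inside $A$, in $\|\cdot\|_1$;*
- *those between $R$ and $A$, in $\|\cdot\|_2$;*
- *those between $\{u,w\}$ and $A$, in $\|\cdot\|_3$;*
- *the edge on $uw$, in $\|\cdot\|_{\Phi(G_0)}$.*

*Proof.* In each case, the edge lies on a uniformly random pair of the relevant node set, which has at least $n/2$ nodes. By Lemma 2.2, its expected seminorm is $O(\sqrt s/n)=O(\sqrt{b/n})$. Apply Markov's inequality and a union bound over $Q^{O(1)}$ edges. □

**Lemma 5.2.** *Let $\kappa$ be the largest size of a set of consistent edges inside $U$ that is $\epsilon$-dissociated in $\|\cdot\|_0$. Then $\mathbb E\kappa=O(b|U|)$.*

*Proof.* Write $X(U)$ for the noise on the pairs inside $U$, and put
$$k_i=H(X(U)+X(E_i))-H(X(E_i)),$$
with the roles and $p$ fixed. The set $U$ and the lines of slope $i$ contribute $P+1$ independent summands. Their mutual informations with the total add up to at most $s$, and $k_i$ is the one belonging to $U$. Under the random assignment of roles, these $P+1$ sets are exchangeable. Hence $\mathbb Ek_i\le s/(P+1)\le4b|U|$.

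Replacing $X(U)$ by the noise on a subset of its edges cannot increase $k_i$. Let $k$ be the average of the $k_i$. By Lemma 2.3, any $t\ge2k+2$ consistent edges inside $U$ have a nontrivial signed sum of seminorm at most $|U|\sqrt{8\log(2T+1)/T}\le\epsilon$. Thus $\kappa<2k+2$. □

### 5.2 Splitting an Edge

For $v\notin A$ and $a\in\Gamma$, define the *star*
$$S(v,a)=\{(v,x,a^{-1}p_x):x\in A\}.$$
These edges would be consistent if $v$ had potential $a$. Put $L=3Q|U|^3$.

**Lemma 5.3.** *With probability at least $0.94$, the conclusions of Lemma 5.1 hold together with the following three properties and their analogues with $u$ and $w$ exchanged.*

*(a) For all $a,c\in\Gamma$, the edge $(u,w,a^{-1}c)$ is within $|U|^2\epsilon$, in $\|\cdot\|_1$, of a signed sum of $S(u,a)\cup S(w,c)$.*

*(b) For some $a_0\in\Gamma$, there are $O(b)$ elements such that every edge of $S(u,a_0)$ is within $|U|^2\epsilon$, in $\|\cdot\|_1$, of a signed sum of them.*

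*(c) Let $y$ be a combination of length at most $L$ of arbitrarily labeled edges between $w$ and $A$. Suppose that, for some $a$, it is within $L\epsilon$, in $\|\cdot\|_1$, of a combination of $S(u,a)$ of length at most $L$. Then $\|y\|_2$ is negligible.*

Note that none of these three properties involves $p_u$ or $p_w$.

*Proof.* (a) Choose a maximal set of consistent edges inside $U$ that is $\epsilon$-dissociated in $\|\cdot\|_0$, by a rule that ignores which nodes of $U$ are $u$ and $w$. By Lemma 5.2, it contains the edge on $uw$ with probability $O(b/|U|)$. Otherwise that edge is within $\epsilon$ of a signed sum of $S(u,p_u)$, $S(w,p_w)$ and consistent edges inside $A$.

The pair $(p_u,p_w)$ is uniform and independent of all the other choices. So the same statement holds for all $Q^2$ pairs $(a,c)$, except with probability $O(bQ^2/|U|)\le0.01$. By Lemma 5.1, we may discard the edges inside $A$ at a cost of $\epsilon$ each.

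(b) Choose such a maximal set inside $U\setminus\{w\}$, by a rule that ignores which node is $u$. The expected number of its edges at $u$ is at most $2\mathbb E\kappa/(|U|-1)=O(b)$. With probability $0.99$, this number is $O(b)$. Discarding the edges inside $A$ shows that $a_0=p_u$ is then a witness.

(c) For $v\in R\cup\{u\}$, let $Y(v,a)$ be the set of coefficient vectors of the combinations $y$ that satisfy the hypothesis with $S(v,a)$ in place of $S(u,a)$. These vectors lie in $\{-L,\dots,L\}^{Q|A|}$.

Choose a maximal dissociated subset of $\bigcup_vY(v,p_v)$, and assign each member to a node $v$ whose set contains it. Do both by a rule that ignores which node of $R\cup\{u\}$ is $u$. This is possible because $\|\cdot\|_1$ does not depend on that choice. By Lemma 2.1, the subset has $O(Q|U|\log Q)$ members. So a member is assigned to $u$ with probability $O(Q|U|\log Q/|R|)$.

If none is, then every vector in $Y(u,p_u)$ is a signed sum of $Q^{O(1)}$ vectors from the sets $Y(v,p_v)$ with $v\in R$. As in (a), a union bound extends this to all $Q$ sets $Y(u,a)$, with failure probability at most $0.01$. By Lemma 5.1, a vector in $Y(v,p_v)$ with $v\in R$ represents an element of seminorm at most $2L\epsilon$ in $\|\cdot\|_2$. This proves (c).

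Counting Lemma 5.1, part (a), and both versions of (b) and (c), the total failure probability is at most $0.06$. □

### 5.3 Finding the Group Action

Assume properties (a)–(c), and make all subsequent choices without looking at $p_u$ and $p_w$. For each label $g$, property (a) gives functions $\sigma_g,\tau_g$ from $\Gamma$ to the sketch group such that
$$\big\|(u,w,g)-\sigma_g(a)-\tau_g(ag)\big\|_1\le|U|^2\epsilon\qquad\text{for all }a. \tag{1}$$
Here $\sigma_g(a)$ is a signed sum of $S(u,a)$, and $\tau_g(c)$ is a signed sum of $S(w,c)$.

The group acts on functions by $(hf)(a)=f(ah)$. This action preserves the two seminorms
$$\operatorname{osc}(f)=\max_{a,a'}\|f(a)-f(a')\|_2,\qquad\|f\|_\infty=\max_a\|f(a)\|_2 .$$
Write $f\approx f'$ if $\operatorname{osc}(f-f')$ is negligible. Then (1) gives
$$\sigma_g\approx-g\tau_g. \tag{2}$$

**Lemma 5.4.** *There is a positive integer $k=O(b\log Q)$ such that every list of $k+1$ functions $\sigma_g$ has a nontrivial signed sum of negligible oscillation. The same holds for the $\tau_g$.*

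*Proof.* A list with a repeated label has such a sum, so assume that the labels are distinct. By (b), each $\sigma_g(a_0)$ is within $|U|^3\epsilon$ of a combination of $O(b)$ fixed elements, with coefficients of absolute value at most $|U|$. Lemma 2.1 gives $x_g\in\{-1,0,1\}$, not all zero, such that
$$\Big\|\sum_gx_g\sigma_g(a_0)\Big\|_1\le Q|U|^3\epsilon .$$
For any $a$, consider
$$y=\sum_gx_g\big(\tau_g(a_0g)-\tau_g(ag)\big).$$
This is a combination of length at most $L$ of edges between $w$ and $A$. By (1), it is within $L\epsilon$ of $\sum_gx_g\sigma_g(a)$, which is a combination of $S(u,a)$ of length at most $L$. By (c), both are negligible in $\|\cdot\|_2$. This holds for every $a$, as required. The argument for $\tau_g$ is symmetric. □

Consider the array of functions $h\sigma_g$. Lemma 5.4 says that each row, with $h$ fixed, is nearly spanned by $k$ entries. By (2), so is each diagonal, with $hg$ fixed. The next lemma uses $O(k)$ random rows to span most of the array. This is where the square in our bound arises.

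**Lemma 5.5.** *For at least $99\%$ of the labels $g$, we have that $\|\sigma_g(az')-\sigma_g(a)\|_2$ is negligible for all $a\in\Gamma$ and $z'\in N$.*

*Proof.* Choose a set $J$ of at most $k$ labels such that every $\sigma_g$ is, up to $\approx$, a signed sum of the $\sigma_j$ with $j\in J$. Let $t=200k$. Draw $h,g,h_1,\dots,h_t$ independently and uniformly, and set $g_i=h_i^{-1}hg$.

The labels $g,g_1,\dots,g_t$ are independent and uniform. By Lemma 5.4, the corresponding list of functions $\tau$ has a sublist of size at most $k$ whose signed sums give every member, up to $\approx$. Choose this sublist symmetrically in the $t+1$ positions. With probability at least $1-1/200$ it omits the first position, and then $\tau_g\approx\sum_ix_i\tau_{g_i}$ for some $x_i\in\{-1,0,1\}$. Apply $hg=h_ig_i$ and use (2) to get
$$h\sigma_g\approx\sum_ix_ih_i\sigma_{g_i}.$$

Fix $h_1,\dots,h_t$ for which this holds for all but a $1/200$ fraction of the pairs $(h,g)$. For those pairs, $h\sigma_g$ is, up to $\approx$, a signed sum of the $O(k^2)$ functions $h_i\sigma_j$ with $j\in J$. For at least $99\%$ of the labels $g$, this is true for at least half of all $h$. Fix such a label.

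Any subset of $\Gamma$ of density at least $1/2$ has $O(\log Q)$ left translates that cover $\Gamma$. We therefore obtain a list $\mathcal B$ of $O(k^2\log Q)$ functions whose signed sums give every $h\sigma_g$, up to $\approx$.

We next pass from oscillation to $\|\cdot\|_\infty$. Choose at most $\log Q$ generators $\alpha$ of $\Gamma$. Since $\|(\alpha-1)f\|_\infty\le\operatorname{osc}(f)$, each $(\alpha-1)h\sigma_g$ is negligibly close in $\|\cdot\|_\infty$ to a signed sum of $(\alpha-1)\mathcal B$. Every element $\gamma-1$ is a telescoping sum of at most $Q$ terms $(\alpha-1)h$. Thus every $\gamma\sigma_g$ is negligibly close in $\|\cdot\|_\infty$ to a combination of $\sigma_g$ and the lists $(\alpha-1)\mathcal B$, with coefficients of absolute value at most $Q$.

There are $O(k^2\log^2Q)$ of these functions. Give $\mathbb Z[\Gamma]$ the left-invariant seminorm $x\mapsto\|x\sigma_g\|_\infty$. By Lemma 2.1, for a suitable negligible $\eta$, every $\eta$-dissociated subset of $\Gamma$ has size at most
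$$d=O(k^2\log^3Q)=O(b^2\log^5Q).$$
For large $C'$ we have $\mu\ge c'd\log^2Q$. Theorem 4.1 now shows that $\|(z'-1)\sigma_g\|_\infty$ is negligible for every $z'\in N$. □

We can now prove $(*)$. Reveal $a=p_u$ and $c=p_w$. The label $g=a^{-1}zc$ of $e^*$ is uniform and independent of the choices above. Hence, with total probability at least $0.93$, the conclusions of Lemma 5.3 hold and $g$ is one of the labels in Lemma 5.5.

Put $a'=z^{-1}a$. Then $a'g=c$, and $a'\in aN$ because $N$ is normal. By (1) and Lemma 5.5, the edge $e^*$ is negligibly close in $\|\cdot\|_2$ to $\sigma_g(a')+\tau_g(c)$, and hence to
$$\sigma_g(p_u)+\tau_g(p_w).$$
This is a signed sum of *consistent* edges between $\{u,w\}$ and $A$. By Lemma 5.1, $\|e^*\|_3$ is negligible. The last assertion of that lemma puts $\Phi(G_0)$ within distance $\epsilon/2$ of the noise on all pairs. So $\|e^*\|_{\Phi(G_0)}\le\|e^*\|_3+\epsilon$, which proves $(*)$.

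This contradiction shows that $N$ is trivial. Every nonidentity element therefore acts nontrivially on some module of order at most $2^\mu$. Take direct sums of such modules, each time at least halving the kernel. After at most $\log Q$ steps the action is faithful.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $\Gamma$ be a nontrivial finite group, $n\ge|\Gamma|^C$, and $b\ge1$. If a linear sketch of size at most $bn$ tests balance of simple $\Gamma$-labeled graphs on $n$ nodes, then $m(\Gamma)=O(b^2\log^8|\Gamma|)$.*

Taking $n=\lceil|\Gamma|^C\rceil$ and combining this with Theorem 3.1 gives the characterization.

**Corollary 5.1.** *A family of finite groups has linear sketches for balance of size $n\cdot\mathrm{polylog}(n|\Gamma|)$, for all $n$, if and only if $m(\Gamma)\le\mathrm{polylog}\,|\Gamma|$ throughout the family.*

## 6 An Expensive Group

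It remains to exhibit a group with no small faithful module. A direct product of matrix groups will not do, since each factor can be represented in its own characteristic. We instead glue two such groups along their centers, so that one characteristic has to serve both.

Let $5\le q<r<2q$ be primes with $r\equiv3\pmod4$, and define
$$\Gamma_{q,r}=\big(SL_2(q)\times SL_2(r)\big)/\langle(-I,-I)\rangle .$$
Its order is $\Theta(q^6)$. Let $z$ be the common image of $(-I,I)$ and $(I,-I)$.

**Lemma 6.1.** *We have $(q-1)/2\le m(\Gamma_{q,r})=O(q\log q)$.*

*Proof.* In a finite faithful module, $z$ acts nontrivially on the $P$-primary component $M$ for some prime $P$. Choose $\ell\in\{q,r\}$ different from $P$. Every nontrivial normal subgroup of $SL_2(\ell)$ contains $-I$, so this factor acts faithfully on $M$.

The matrix $x=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ has order $\ell\ne P$. It therefore acts nontrivially on $M/PM$, and it has an eigenvalue $\zeta\ne1$ over $\overline{\mathbb F}_P$. It is conjugate to $x^{a^2}$ for every $a\in\mathbb F_\ell^\times$. So all $(\ell-1)/2$ values $\zeta^{a^2}$ are eigenvalues, which proves the lower bound.

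For the upper bound we use two modules. Let $M_1$ be the direct sum of the $2\times2$ matrices over $\mathbb F_q$ and over $\mathbb F_r$, under conjugation. Its kernel is $\langle z\rangle$, and $\log|M_1|=O(\log q)$.

Let $W$ be the space of functions $\phi:\mathbb F_r^2\setminus\{0\}\to\mathbb F_q$ satisfying $\phi(av)=\chi(a)\phi(v)$, where $\chi$ is the Legendre symbol modulo $r$. Since $\chi(-1)=-1$, the space $M_2=\mathbb F_q^2\otimes W$ is a $\Gamma_{q,r}$-module on which $z$ acts as $-1$. Its dimension is $2(r+1)$, and $M_1\oplus M_2$ is faithful. □

For this group we can beat Theorem 3.1, because a birthday argument lets us store only part of the module.

**Lemma 6.2.** *Balance over $\Gamma_{q,r}$ has a linear sketch of size $O(n\sqrt q\log q+n\log^3(nq))$.*

*Proof.* Run BALANCE with $M_1$. As in Lemma 3.1, it rejects with probability at least $1/2$ if some edge has $p_u\gamma\notin\{p_v,zp_v\}$. It remains to detect an edge with $p_u\gamma=zp_v$, using the same potential.

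The module $M_2$ is a direct sum of $r+1$ blocks of order $q^2$, one for each line of $\mathbb F_r^2$. The group permutes these blocks. Choose independent uniform sets $\Omega,\Omega'$ of $\min(r+1,\lceil3\sqrt{r+1}\rceil)$ blocks. For an edge $e$ with label $\gamma$, look for a block in $\Omega$ that $\gamma$ maps to a block in $\Omega'$. If there is one, take $x_e$ uniformly from the first such block. Otherwise put $x_e=0$.

Run the counters of BALANCE with these $x_e$. They are supported on $\Omega\cup\Omega'$, so each needs $O(\sqrt q\log q)$ bits. Consistent edges still contribute zero. For a fixed edge with $p_u\gamma=zp_v$, a suitable block exists with probability at least $1-e^{-9}$. Its term $-2p_vx_e$ is then uniform on a nontrivial subgroup and, given $\Omega$ and $\Omega'$, independent of the other terms. A constant number of repetitions of both tests suffices. □

Combining these lemmas with Theorem 5.1 gives nearly matching bounds.

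**Theorem 6.1.** *For $q,r$ as above, $q$ sufficiently large, and $n\ge|\Gamma_{q,r}|^C$, the smallest linear sketch for balance over $\Gamma_{q,r}$ has size $\Omega(n\sqrt q/\log^4q)$ and $O(n\sqrt q\log q+n\log^3n)$. If $n$ is also polynomial in $q$, this is $\tilde\Theta(n|\Gamma_{q,r}|^{1/12})$.*

Consider the two-to-one maps
$$SL_2(q)\times SL_2(r)\longrightarrow\Gamma_{q,r}\longrightarrow PSL_2(q)\times PSL_2(r).$$
For these polynomial values of $n$, the outer groups need only $O(\log^3n)$ bits per node, while the middle group needs $n^{\Omega(1)}$.

## 7 A Discussion about the Remaining Gaps

Up to logarithmic factors, and for $n\ge|\Gamma|^C$, the cost per node lies between $\sqrt{m(\Gamma)}$ and $m(\Gamma)$. Section 6 shows that the lower end is attained. We do not determine the cost within this range for every group, and we have not optimized $C$.

Our lower bound concerns linear sketches. Reductions from turnstile algorithms to linear sketches are known under additional hypotheses [10], but we make no claim here about general streaming algorithms or nonlinear messages. It would be interesting to know whether $\Gamma_{q,r}$ remains expensive when each node may send an arbitrary function of its labeled neighborhood.
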